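\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CG}{C_{\mathrm{Glob}}}
\newcommand{\CR}{C_{\mathrm{Rep}}}
\newcommand{\CDP}{C_{\mathrm{DP}}}

\title{A Simple Proof of Weak-to-Strong Boosting for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical algorithm is replicable if two runs on independent samples, with the same random coins, usually give the same answer. How many coins must be shared? The `weak-to-strong' boosting theorem of Hopkins and Moran (ICML 2025) states that the number of bits $\CR$ needed to agree more than half of the time satisfies $\CG\le \CR\le \CG+1$, where $2^{-\CG}$ is the best agreement probability of a deterministic algorithm.

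We give a short, self-contained proof that uses no frequency estimates, concentration inequalities, or derandomization step. It rests on two rules: \emph{return an answer on which a block of runs is unanimous}, and \emph{let the seed choose the number of runs and return the smallest answer}. The proof gives the exact value $\CR=\lceil \CG\rceil$ and determines the cost of $\rho$-replicability to within one bit. We also give a direct proof of the companion theorem for differential privacy that avoids perfect generalization.
\end{abstract}

\section{Introduction}

Two analysts who run the same algorithm on independent samples from one distribution would like to reach the same conclusion. If the algorithm is deterministic, the best probability of agreement they can guarantee is the \emph{global stability} of the task \cite{BLM20}, and it may be very small \cite{CMY23}. If they share a random seed, they can often agree with probability close to $1$, a guarantee called \emph{replicability} \cite{ILPS22,GKM21}. The length of the shortest adequate seed is the \emph{certificate complexity} of the task \cite{DPVV23}. How are the two quantities related?

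In \cite{HM25}, Hopkins and Moran show that each essentially determines the other. Their proof has three parts. They first show that a randomized algorithm with a heavy hitter can be replaced by a deterministic globally stable one, by taking an empirical mode and then derandomizing it. They next obtain such a heavy hitter from a replicable algorithm by majority amplification. For the converse, they estimate all output probabilities of a globally stable algorithm and compare the estimates with a threshold drawn from a fine grid.

In this work we show that nothing needs to be estimated. Two lemmas, each analyzing a one-line algorithm by independence and a union bound, give the theorem in a sharp form.

\subsection{Main Results}

Write $\CG$ for the \textbf{globally-stable complexity} of a task, the base-two logarithm of the reciprocal of its global stability. Write $\CR$ for its \textbf{certificate complexity}, the number of shared bits needed for agreement probability above $\frac12$, and $\CR(\rho)$ for the number needed for agreement probability $1-\rho$. In each case the algorithm must be correct with probability arbitrarily close to $1$, given enough samples. Formal definitions are in Section~\ref{sec:prelims}.

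\begin{theorem}[Stability vs Replicability (Theorem~\ref{thm:main})]\label{thm:intro}
Every statistical task satisfies
\[
\CR=\lceil \CG\rceil
\qquad\text{and}\qquad
\CR(\rho)\le \lceil \CG+\log(1/\rho)\rceil-1\quad\text{for all }\rho\in(0,1).
\]
\end{theorem}

This contains the main theorem of Hopkins and Moran \cite[Theorems 1.1 and 4.1]{HM25}, which asserts $\CG\le\CR\le\CG+1$ and $\CR(\rho)\le\lceil\CG+\log(1/\rho)\rceil$. For $\rho<\frac12$, our second bound is within one bit of the truth for \emph{every} task with $0<\CG<\infty$ (Corollary~\ref{cor:tight}).

The boosting theorem has a companion for differential privacy. Let $\CDP(T,\varepsilon,\delta)$ be the number of random bits needed to solve the task with $(\varepsilon,\delta)$-privacy for $T$ users.

\begin{theorem}[Stability vs User-Level DP]\label{thm:dp}
There is a universal constant $c$ such that for every statistical task, $0<\varepsilon\le1$ and $0<\delta\le\frac12$:
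\begin{enumerate}
\item \textbf{(Stability to DP):} $\CDP(T,\varepsilon,\delta)\le \CG+\log(1/\delta)+5$ whenever $T\ge c\,2^{\CG}\log(1/\delta)/\varepsilon$.
\item \textbf{(DP to Stability):} $\CG\le \CDP(T,\varepsilon,\delta)+1$ whenever $\varepsilon\le 1/\sqrt{T}$ and $\delta\le 1/(4T)$.
\end{enumerate}
\end{theorem}

Compared with \cite[Theorem 1.3]{HM25}, Item 1 drops an additive $\log(1/\varepsilon)$, and Item 2 relaxes the condition on $\varepsilon$ by a factor of $\sqrt{\log T}$.

\subsection{Discussion and Open Problems}

\paragraph{Sample Complexity:} The theorems above do not restrict the sample size, and our two rules use samples freely. The second makes a number of runs exponential in the number of seeds. Appendix~\ref{app:samples} gives variants with polynomial overhead, at the price of using Hoeffding's inequality. They also recover the sample-parametrized privacy bounds of \cite[Theorem 5.1]{HM25}. We do not revisit the application to agnostic PAC learning in \cite{HM25}.

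\paragraph{Weaker Privacy:} Theorem~\ref{thm:dp} does not settle for which $(T,\varepsilon,\delta)$ one has $\CG\le\CDP+O(1)$, a question raised in \cite{HM25}. Our argument gives nothing once $T(\delta+\varepsilon^2/4)\ge1$.

\subsection{Further Related Work}

\paragraph{Lists and Agreement:} Our intermediate notion, list-replicability, is due to \cite{CMY23,DPVV23}. Chase, Moran, and Yehudayoff \cite{CMY23} proved that in PAC learning the global stability is the reciprocal of the optimal list size; see also \cite{BGHH25} and \cite[Section 3]{HM25}. We reprove this identity for general tasks, using unanimity in place of empirical frequencies. A two-run version of the unanimity test is used by Feldman, Lyu, and Talwar \cite{FLT26} to bound the information revealed by replicable algorithms.

\paragraph{Certificate Complexity:} The principle that each candidate answer should spoil only one seed comes from the thresholding arguments of \cite{ILPS22,DPVV23,HM25}, and \cite{HM25} also use a fixed order on the outputs. Related ideas appear in pseudodeterminism \cite{GL19,Gol19}. We realize the principle through the number of runs. Zhang \cite{Zha26} proves that about $1/(2\rho)$ seeds are necessary for a particular two-point learning problem. Corollary~\ref{cor:tight} gives a bound of this type for all tasks.

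\paragraph{DP Complexity:} The randomness complexity of privacy was introduced in \cite{CSV25}. For Item 1 of Theorem~\ref{thm:dp} we keep the plan of \cite{HM25}: select privately from a small support, then round the probabilities as in \cite{CSV25}. Our selection rule is an exponential mechanism \cite{MT07} with a cutoff in the spirit of \cite{KKMN09}. For Item 2, \cite{HM25} invoke the theorem of \cite{GKK23} that privacy implies perfect generalization. We instead apply Enflo's inequality \cite{Enf69} to square roots of probabilities. The sensitivity of such square-root vectors is also used in \cite{Zha26}, to analyze a specific replicable learner.

\subsection{Technical Overview}

Let $L$ be the least number such that a deterministic algorithm can almost always land in a list of $L$ correct answers, where the list depends only on the distribution. We compare both $\CG$ and $\CR$ with $L$.

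\paragraph{From Agreement to Lists:} An answer of probability $p$ is returned $m$ times in a row with probability $p^m$. Taking powers turns any gap between heavy and light answers into an arbitrarily large ratio, so with the right number of blocks, some block is unanimous and no block is unanimous on a light answer. There are few heavy answers, and they form the list.

\paragraph{From Lists to Agreement:} Order the answers, so that a list of size $L$ has $L-1$ gaps. The minimum of $K^r$ runs lies above a given gap with probability $q^{K^r}$ for some $q\in[0,1]$. For large $K$, this sequence falls from nearly $1$ to nearly $0$ with at most one term in between. Each gap therefore matters for only one seed $r$, and on that seed it separates two executions with probability at most $\frac12$. With $R$ seeds, the disagreement probability is essentially at most $(L-1)/(2R)$.\footnote{The factor $\frac12$ matters. The analysis in \cite{HM25} counts a spoiled seed as a certain failure, and so asks for $2L-1$ seeds. After rounding to a power of two this is $\lceil\CG\rceil+1$ bits for $L\ge2$, which is slightly more than the stated $\CG+1$ unless $L$ is a power of two.}

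\subsection*{Roadmap}
Section~\ref{sec:prelims} gives the definitions. Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:intro}. Section~\ref{sec:dp} treats privacy, and Appendix~\ref{app:samples} treats sample sizes.

\section{Preliminaries}\label{sec:prelims}

We work in the setting of \cite{HM25}. A \textbf{statistical task} specifies a data domain $\X$, an output domain $\Y$, and a set $G_D\subseteq\Y$ of accepted solutions for each distribution $D$ on $\X$. Nothing changes if $D$ is restricted to a given family. As in \cite{HM25}, we fix a total order on $\Y$. We assume that the maps and events below are measurable, which is automatic for countable $\X$. The infimum of an empty set is $\infty$.

\begin{definition}[Confidence and Agreement]
An algorithm with $R$ \textbf{seeds} is a map $\A:\X^n\times[R]\to\Y$ for some $n$. It is deterministic if $R=1$, and it uses $\ell$ bits if $R=2^\ell$. Let $S,S'\sim D^n$ and a uniform $r\in[R]$ be independent. We say that $\A$ is \textbf{$\beta$-confident}, or has \textbf{agreement $\eta$}, if respectively
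\[
\forall D:\ \Pr[\A(S;r)\notin G_D]\le\beta,
\qquad\qquad
\forall D:\ \Pr[\A(S;r)=\A(S';r)]\ge\eta.
\]
It is \textbf{$\rho$-replicable} if it has agreement $1-\rho$.
\end{definition}

\begin{definition}[Globally-Stable and Certificate Complexity]
$\CG$ is the infimum of $\log(1/\eta)$ over all $\eta>0$ such that, for every $\beta>0$, some $\beta$-confident deterministic algorithm has agreement $\eta$. $\CR(\rho)$ is the least $\ell$ such that, for every $\beta>0$, some $\beta$-confident $\ell$-bit algorithm is $\rho$-replicable. $\CR$ is defined in the same way, with ``$\rho$-replicable for some $\rho<\frac12$.''\footnote{One may equally ask for a single algorithm on $\X^*$. Take algorithms for $\beta=1,\frac12,\frac13,\dots$, pad them so that their sample sizes increase, and run the last one that fits the input. It also does not matter whether the $\rho$ in the definition of $\CR$ may depend on $\beta$: our lower bound allows this, and our upper bound does not use it.}
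\end{definition}

\begin{definition}[List Number]
A deterministic algorithm $\B$ is \textbf{$(k,\tau)$-list-replicable} if for every $D$ there is a list of at most $k$ elements of $G_D$ that contains $\B(S)$ with probability at least $1-\tau$. The \textbf{list number} $L$ of the task is the least integer $k$ for which such an algorithm exists for every $\tau>0$.
\end{definition}

\begin{definition}[User-Level DP Complexity]
Split the input into $T$ equal parts, one per user, and call two inputs neighbors if they differ in one part. An algorithm is $T$-user \textbf{$(\varepsilon,\delta)$-DP} if
\[
\Pr_r[\A(S;r)\in O]\le e^\varepsilon\Pr_r[\A(S';r)\in O]+\delta
\]
for all neighbors $S,S'$ and all $O\subseteq\Y$. $\CDP(T,\varepsilon,\delta)$ is the least $\ell$ such that, for every $\beta>0$, some $\beta$-confident $\ell$-bit algorithm has this property.
\end{definition}

\section{Global Stability and Certificate Complexity}\label{sec:main}

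We prove Theorem~\ref{thm:intro} in the following form.

\begin{theorem}[Global Stability vs Certificate Complexity]\label{thm:main}
For every statistical task and every $\rho\in(0,1)$,
\[
\CG=\log L,\qquad \CR=\lceil\log L\rceil,\qquad \CR(\rho)\le\lceil\log(L/\rho)\rceil-1 .
\]
\end{theorem}

The lower bounds come from the first rule.

\begin{lemma}[Unanimity]\label{lem:unanimity}
Let $F$ map each $S\in\X^n$ to a set of at most $R$ objects, and call $u_D(z)=\Pr_{S\sim D^n}[z\in F(S)]$ the \emph{weight} of $z$. Let $0<\theta<\eta\le1$, and suppose that for every $D$ some object has weight at least $\eta$. Then for every $\tau>0$ there is a deterministic procedure that, for every $D$, returns an object of weight greater than $\theta$ with probability at least $1-\tau$.
\end{lemma}

\begin{proof}
Take $N=\lceil m\eta^{-m}\rceil$ blocks, each consisting of $m$ independent samples from $D^n$. Call $z$ \emph{unanimous} if, in some block, all $m$ samples satisfy $z\in F(S)$. The procedure is:
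\begin{center}
\fbox{Return a unanimous object, if there is one.}
\end{center}
The probability that there is none is at most $(1-\eta^m)^N\le e^{-m}$. In each block, the first sample proposes at most $R$ objects, and one of weight at most $\theta$ survives the other samples with probability at most $\theta^{m-1}$. So the procedure fails with probability at most $e^{-m}+NR\theta^{m-1}$. This bound does not depend on $D$, and it tends to $0$ as $m\to\infty$ because $\theta<\eta$.
\end{proof}

\begin{corollary}\label{cor:list}
Let $k\ge1$ be an integer. If some $\frac{1}{(k+1)R}$-confident algorithm $\A$ with $R$ seeds has agreement $\eta>\frac1{k+1}$, then $L\le kR$.
\end{corollary}

\begin{proof}
Let $F(S)=\{(r,\A(S;r)):r\in[R]\}$, so that $u_D(r,y)=\Pr_S[\A(S;r)=y]$. Two runs of $\A$ agree with probability $\E_{r,S}[u_D(r,\A(S;r))]$, so some pair has weight at least $\eta$. Apply Lemma~\ref{lem:unanimity} with $\theta=\frac1{k+1}$ and output the second coordinate. For each seed $r$, at most $k$ answers $y$ have $u_D(r,y)>\theta$. Each such answer lies in $G_D$, since $\A$ returns it with probability greater than $\theta/R$.
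\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Lower Bounds)]
If deterministic algorithms achieve agreement $\eta>0$ at every confidence, then Corollary~\ref{cor:list} with $R=1$ and $k=\lfloor1/\eta\rfloor$ gives $L\le1/\eta$. Hence $\CG\ge\log L$. If $\ell$-bit algorithms achieve agreement above $\frac12$ at every confidence, then the corollary with $R=2^\ell$ and $k=1$ gives $L\le2^\ell$. Hence $\CR\ge\lceil\log L\rceil$.
\end{proof}

This already proves the theorem when $L=\infty$. For finite $L$ we use the second rule.

\begin{lemma}[Minimum]\label{lem:min}
If $L<\infty$ and $\frac{L-1}{2R}<\rho<1$, then for every $\beta>0$ there is a $\beta$-confident, $\rho$-replicable algorithm with $R$ seeds.
\end{lemma}

\begin{proof}
Choose $0<\gamma\le\beta$ with $\frac{L-1}{2R}+2L\gamma\le\rho$, then a positive integer $K$ with $(1-\gamma)^K\le\gamma$, and then an $(L,\gamma/K^R)$-list-replicable algorithm $\B$. The algorithm is:
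\begin{center}
\fbox{On seed $r\in[R]$, run $\B$ on $K^r$ independent samples and return the smallest answer.}
\end{center}
Fix $D$, and let $Z,Z'$ be the outputs of two executions with the same seed. By a union bound, each lies in the list of $\B$ except with probability $\gamma$. In particular, the algorithm is $\beta$-confident.

Say that $y$ \emph{separates} if exactly one of $Z,Z'$ is greater than $y$. If $Z\ne Z'$ and both lie in the list, then the smaller one separates, and it is one of the at most $L-1$ non-maximal elements of the list. Fix such an element $y$ and put
\[
x_r=\Pr[Z>y\mid r]=\Pr[\B(S)>y]^{K^r}.
\]
Given $r$, the element $y$ separates with probability $2x_r(1-x_r)$. Since $x_{r+1}=x_r^K$, once a term is at most $1-\gamma$, all later terms are at most $\gamma$. Thus at most one seed has $\gamma<x_r<1-\gamma$. For that seed $2x_r(1-x_r)\le\frac12$, and for every other seed $2x_r(1-x_r)\le2\gamma$. Therefore
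\[
\Pr[Z\ne Z']\le 2\gamma+(L-1)\Big(\frac1{2R}+2\gamma\Big)\le\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Upper Bounds)]
An $(L,\tau)$-list-replicable algorithm is $\tau$-confident, and it has agreement $(1-\tau)^2/L$ by Cauchy--Schwarz. Letting $\tau\to0$ gives $\CG\le\log L$. The other two bounds follow from Lemma~\ref{lem:min}. With $\lceil\log L\rceil$ bits we have $R\ge L$, so $\frac{L-1}{2R}<\frac12$. With $\lceil\log(L/\rho)\rceil-1\ge0$ bits we have $R\ge\frac{L}{2\rho}$, so $\frac{L-1}{2R}<\rho$.
\end{proof}

This completes the proof of the boosting theorem. The same tools show that the threshold in Lemma~\ref{lem:min} cannot be improved for any task.

\begin{corollary}[Tightness]\label{cor:tight}
Let $2\le L<\infty$ and $0<\rho<\frac12$. If $\rho$-replicable algorithms with $R$ seeds exist at every confidence, then $\rho\ge\frac{L-1}{2R}$. In particular, $\CR(\rho)\ge\lceil\CG+\log(1/\rho)\rceil-2$.
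\end{corollary}

\begin{proof}
Corollary~\ref{cor:list} gives $R\ge L$. Restricting the seed to $[L-1]$ multiplies the probabilities of error and of disagreement by at most $R/(L-1)$. If $\rho<\frac{L-1}{2R}$, the restricted algorithms have agreement above $\frac12$, and Corollary~\ref{cor:list} gives the contradiction $L\le L-1$. Hence $R\ge\frac{L-1}{2\rho}\ge\frac{L}{4\rho}$.
\end{proof}

\section{Stability and Differential Privacy}\label{sec:dp}

We turn to Theorem~\ref{thm:dp}, assuming $0<\varepsilon\le1$ and $0<\delta\le\frac12$ throughout. The forward direction is a private vote.

\begin{lemma}[Lists to Privacy]\label{lem:vote}
Let $\B$ be $(k,\tau)$-list-replicable and let $m=\lceil\frac3\varepsilon\ln\frac5\delta\rceil$. There is a $4km$-user $(\varepsilon,\delta)$-DP algorithm that runs $\B$ once per user, uses $\lceil\log(16k/\delta)\rceil$ bits, and is $(4ek\tau)^m$-confident.
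\end{lemma}

\begin{proof}
Let the score $s(y)$ be the number of users on whose data $\B$ returns $y$. Give an extra symbol $\bot$ the score $4m-\max_{y\in\Y}s(y)$. Put $a=\varepsilon/3$ and
\[
w(z)=\max\{e^{a(s(z)-m)}-1,\,0\},\qquad W=\sum_z w(z).
\]
Some score is at least $2m$, so $W\ge e^{am}-1\ge4/\delta$. Consider the rule that returns $z$ with probability $w(z)/W$, where $\bot$ stands for a fixed default answer.

Replacing one user changes at most three scores, each by at most $1$, and so changes each of the corresponding numbers $w(z)+1$ by a factor of at most $e^a$. Writing primes for the neighboring input, we get $w(O)\le e^aw'(O)+3(e^a-1)$ for every set $O$, and symmetrically. Since $W\ge3$, this gives $W'\le(2e^a-1)W\le e^{2a}W$. Hence
\[
\frac{w(O)}{W}\le e^{3a}\frac{w'(O)}{W'}+\frac{3(e^a-1)}{W}\le e^{\varepsilon}\frac{w'(O)}{W'}+\frac\delta2 .
\]
Fewer than $4k$ answers have score above $m$, so $w$ is supported on at most $4k$ points. With $R\ge16k/\delta$ seeds, round each nonzero probability up or down to a multiple of $1/R$, keeping the sum equal to $1$. The rounded distribution can be sampled with one seed. The probability of any event moves by at most $2k/R\le\delta/8$, which adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$ to the bound above. This proves privacy.

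If at most $m$ users miss the list of $\B$, then $w$ vanishes on all answers outside the list. Some list element then has score at least $3m$, so $w(\bot)=0$ as well, and the output is correct. The probability of more misses is at most $\binom{4km}{m}\tau^m\le(4ek\tau)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp} (Item 1)]
We may assume $\CG<\infty$. Apply Lemma~\ref{lem:vote} with $k=L=2^{\CG}$ and $\tau$ arbitrarily small, ignoring any surplus users.
\end{proof}

For the reverse direction we use Enflo's inequality \cite{Enf69}. For $f:\{0,1\}^T\to\mathbb{R}^d$ and a uniform point $x$ with complement $\bar x$,
\begin{equation}\label{eq:enflo}
\E\|f(x)-f(\bar x)\|_2^2\le\sum_{i=1}^T\E\|f(x)-f(x\oplus e_i)\|_2^2 .
\end{equation}
Indeed, by Parseval the two sides equal $4\sum_{|I|\text{ odd}}\|\hat f(I)\|_2^2$ and $4\sum_I|I|\,\|\hat f(I)\|_2^2$.

\begin{lemma}[Private Supports Overlap]\label{lem:overlap}
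Let $\A$ be a $T$-user $(\varepsilon,\delta)$-DP algorithm with $R$ seeds, and let $F(S)=\{\A(S;r):r\in[R]\}$. For every $D$, some answer has weight $u_D(y)\ge1-T(\delta+\varepsilon^2/4)$.
\end{lemma}

\begin{proof}
Put $h=\delta+\varepsilon^2/4$. Let $P_S$ be the output distribution on input $S$, and let $v_S=(\sqrt{P_S(y)})_{y\in\Y}$, a finitely supported vector. For $p\ge q\ge0$ we have
\[
(\sqrt p-\sqrt q)^2\le\tfrac{\varepsilon^2}{4}\,p+\max\{p-e^\varepsilon q,0\}.
\]
For $p\le e^\varepsilon q$ this follows from $1-e^{-\varepsilon/2}\le\varepsilon/2$. For larger $p$, the left side has derivative at most $1$ in $p$ and the right side has derivative at least $1$. If $S,S'$ are neighbors, privacy gives $\sum_y\max\{P_S(y)-e^\varepsilon P_{S'}(y),0\}\le\delta$. So the coordinates with $P_S(y)\ge P_{S'}(y)$ contribute at most $h$ to $\|v_S-v_{S'}\|_2^2$, and by symmetry the total is at most $2h$.

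Now draw two independent copies of each user's data. Let $x\in\{0,1\}^T$ select one copy per user, and let $f(x)$ be the vector $v$ of the selected input. The inputs selected by $x$ and $\bar x$ are independent. Averaging \eqref{eq:enflo} over the data therefore shows that \emph{independent} inputs $S,S'$ satisfy
\[
2Th\ \ge\ \E\|v_S-v_{S'}\|_2^2\ \ge\ \E\big[P_S(\Y\setminus F(S'))+P_{S'}(\Y\setminus F(S))\big]\ =\ 2\Pr[\A(S;r)\notin F(S')].
\]
The middle step keeps only the coordinates where one of the two vectors vanishes. Thus $\E[u_D(\A(S;r))]\ge1-Th$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp} (Item 2)]
We may assume $R=2^{\CDP(T,\varepsilon,\delta)}$ is finite. Fix $0<\theta<\frac12$ and a private, $(\theta/R)$-confident algorithm $\A$ with $R$ seeds. By Lemma~\ref{lem:overlap}, for every $D$ some answer has weight at least $\frac12$, so Lemma~\ref{lem:unanimity} finds an answer of weight above $\theta$. There are at most $R/\theta$ such answers, because the weights sum to at most $R$. Each lies in $G_D$, since $\A$ returns it with probability greater than $\theta/R$. Hence $L\le R/\theta$, and letting $\theta\to\frac12$ gives $\CG=\log L\le\log R+1$.
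\end{proof}

\appendix
\section{Saving Samples}\label{app:samples}

This appendix is not needed for Theorems~\ref{thm:intro} and~\ref{thm:dp}. To obtain polynomial overhead, we replace unanimity by plurality, as in \cite{BGHH25,HM25}, and the minimum by a quantile. We use Hoeffding's inequality: the mean of $N$ independent indicators deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-2Nt^2}$.

\begin{lemma}[Plurality]\label{lem:plurality}
In Lemma~\ref{lem:unanimity}, $O(g^{-2}\log\frac{2R}{g\tau})$ evaluations of $F$ suffice, where $g=\eta-\theta$ and $\tau<1$.
\end{lemma}

\begin{proof}
Evaluate $F$ on $N\ge4/g$ independent samples and return an object lying in the most sets. A fixed object of weight at least $\eta$ lies in at least $(\theta+g/2)N$ sets, except with probability $e^{-g^2N/2}$. If an object of weight at most $\theta$ does so, then it lies in one of the sets and in at least $(\theta+g/4)(N-1)$ of the others. Conditioning on that one set and taking a union bound, this has probability at most $NRe^{-g^2(N-1)/8}$. The two bounds sum to at most $\tau$ for $N$ of the stated order.
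\end{proof}

\begin{lemma}[Quantile]\label{lem:quantile}
In Lemma~\ref{lem:min}, with $\gamma$ as in its proof, $N=O(R^2\log(1/\gamma))$ runs of an $(L,\gamma/N)$-list-replicable algorithm suffice.
\end{lemma}

\begin{proof}
Let $K=\lceil2(R+1)\ln(1/\gamma)\rceil$ and $N=K(R+1)$. On seed $r$, return the $(rK)$-th smallest of $N$ answers of $\B$. Then $Z>y$ exactly when the fraction of answers that are at most $y$ is below $\frac r{R+1}$. For all but at most one $r$, the number $\frac r{R+1}$ is at distance at least $\frac1{2(R+1)}$ from $\Pr[\B(S)\le y]$. For these seeds, Hoeffding's inequality puts $x_r=\Pr[Z>y\mid r]$ within $\gamma$ of $0$ or $1$. The rest of the proof is unchanged.
\end{proof}

\paragraph{Replicability:} Start from a $\frac1{L+1}$-confident deterministic algorithm with agreement $\frac1{L+1/2}$. Use Lemma~\ref{lem:plurality} in Corollary~\ref{cor:list} with $k=L$, where $g=\Omega(L^{-2})$. Then use Lemma~\ref{lem:quantile} with $R=2^{\lceil\log L\rceil}$, $\rho=\frac12-\frac1{4R}$ and $\gamma=\min\{\beta,\frac1{8LR}\}$. This attains $\CR$ bits with $\mathrm{poly}(L,\log(1/\beta))$ calls to the original algorithm, matching the $2^{O(\CG)}$ overhead noted in \cite{HM25}.

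\paragraph{Stability to DP:} Let a deterministic algorithm $\A$ on $n$ samples have agreement $\eta$ and confidence $\beta\le\eta/2$. Lemma~\ref{lem:plurality} with $F(S)=\{\A(S)\}$ and $\theta=\eta/2$ gives a $(\lfloor2/\eta\rfloor,\beta/11)$-list-replicable algorithm. Lemma~\ref{lem:vote} then gives an $(\varepsilon,\delta)$-DP algorithm that uses at most $\log\frac1\eta+\log\frac1\delta+6$ bits and $n\cdot O(\eta^{-3}\varepsilon^{-1}\log\frac1\beta\log\frac1\delta)$ samples. Its confidence is $(2\beta/\eta)^m$, where $m=\lceil\frac3\varepsilon\ln\frac5\delta\rceil$.

\paragraph{DP to Stability:} Let an $\ell$-bit algorithm on $n$ samples, one per user, be $(\varepsilon,\delta)$-DP with $\varepsilon\le1/\sqrt n$ and $\delta\le1/(4n)$, and let it have confidence $\beta\le2^{-\ell-2}$. Lemmas~\ref{lem:overlap} and~\ref{lem:plurality} with $\eta=\frac12$ and $\theta=\frac14$ give a $(2^{\ell+2},\beta)$-list-replicable algorithm on $O(n\log\frac1\beta)$ samples. It is deterministic and $\beta$-confident, and it has agreement $(1-\beta)^22^{-\ell-2}\ge2^{-\ell-3}$.

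\end{document}
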